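\documentclass[10pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{palatino}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\cspneg}[1]{\ensuremath{\operatorname{CSP}(\overline{#1})}}

\title{A Short Proof of the Dichotomy for Irreducible\\
2-Constraint Forbidden CSP Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Cooper and Escamocher showed that six patterns govern the complexity of
binary CSP classes defined by forbidding an irreducible pattern on two
constraints. We give a short, self-contained proof. The hardest
tractable case is solved by breadth-first search, a second by greedy
propagation, three more reduce to these two, and the last is immediate.
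Our tractability proof covers every pattern that reduces to one of the
six. Our hardness proof covers every other two-constraint pattern, unless
it has a constraint with several incompatibility edges and merging points
can leave at most one in each constraint. No irreducible pattern is of
this kind. We show by an example that the dichotomy is false if this
exception is omitted, as it was in the original statement.
\end{abstract}

\section{Introduction}

The binary constraint satisfaction problem (CSP) asks whether variables
can be given values so that every two of the chosen values are
compatible. It is NP-complete, and one source of tractable subproblems is
to forbid a small configuration of values, called a
pattern~\cite{CCCMS}.

Cooper and Escamocher~\cite{CE12,CE15} classified the irreducible
patterns on two constraints. Most of the work in~\cite{CE12} goes into
one pattern, $T_1$. Its tractability takes fourteen lemmas, two kinds of
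variable fusion, and an external algorithm for non-overlapping convex
constraints. The other cases call on known algorithms for zero-one-all
constraints, for the broken-triangle property and for a further
three-variable pattern. Carbonnel, Cohen, Cooper and
\v{Z}ivn\'y~\cite{CCCZ} later showed that singleton arc consistency
solves the cases $T_2,\ldots,T_5$, but not $T_1$. We are not aware of an
essentially different earlier proof for $T_1$.

The proof below uses no outside result except the NP-completeness of
3SAT. We insert the constraints one at a time and repair the current
solution after each insertion. For $T_1$ a repair is a shortest path in a
digraph, and for $T_4$ it can be made greedily. The patterns $T_2$, $T_3$
and $T_5$ need no algorithm of their own. In the hardness direction, the
five patterns arise from a single short case distinction.

Repairing a solution when a constraint is added is a familiar idea in
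dynamic CSPs~\cite{VS}. Our paths are modelled on augmenting paths for
matchings, which have also been used for delta-matroid
constraints~\cite{KKR}, and our greedy procedure resembles the 2SAT
algorithm of~\cite{EIS}. Ideas taken from~\cite{CE12} are credited where
they are used.

We begin with the terminology, which follows~\cite{CE12}.

\begin{definition}
A \emph{pattern} has a finite set of variables and, for each variable
$x$, a finite set $A_x$ of \emph{points}, these sets being disjoint. Some
pairs of points of different variables are joined by an edge, which is
either a \emph{compatibility edge} or an \emph{incompatibility edge}. An
\emph{instance} is a pattern in which all such pairs are joined. A
\emph{solution} is a set of pairwise compatible points, one for each
variable.
\end{definition}

Incompatible points are also said to \emph{conflict}. A \emph{support} of
a point $p$ in a variable $y$ is a point of $y$ compatible with $p$. The
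points of two variables and the edges between them form a
\emph{constraint}. A constraint of an instance is \emph{trivial} if it has
no incompatibility edge, and the non-trivial constraints are the edges of
the \emph{constraint graph}. A \emph{two-constraint pattern} is the union
of two constraints, and so has three or four variables.

\begin{definition}
An \emph{extension} of a pattern $P$ is obtained by adding variables,
points or edges; $P$ is then a \emph{sub-pattern} of the result. Two
points of one variable can be \emph{merged} into a single point, which
inherits their edges, unless some point is compatible with one of them
and incompatible with the other. We say that $P$ \emph{occurs} in $Q$ if
extensions and mergings turn $P$ into a copy of $Q$.
\end{definition}

Equivalently, an occurrence maps the variables of $P$ injectively to
variables of $Q$, and maps the points of each variable to points of its
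image, preserving edges and their types. The map on points need not be
injective. Merging the points that have the same image turns $P$ into a
sub-pattern of $Q$.

\begin{definition}
\cspneg{P} is the class of instances with no occurrence of $P$. The
pattern $P$ is \emph{tractable} if this class can be solved in polynomial
time, and \emph{intractable} if deciding solvability in it is
NP-complete.
\end{definition}

\section{Operations on CSP instances}

We use two standard preprocessing operations. \emph{Arc consistency}
deletes a point that has no support in some other variable.
\emph{Neighbourhood substitution} deletes a point $p$ if another point of
its variable is compatible with every point that $p$ is compatible with.
Both preserve solvability, neither can create an occurrence of a pattern,
and they can be applied exhaustively in polynomial time. An instance in
which some variable has no points is rejected at once.

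Our algorithms are built on a third operation.

\begin{definition}
Given an instance, a solution $S$ and a point $p$, a \emph{repair} finds
a solution containing $p$, or reports correctly that there is none.
\end{definition}

\begin{lemma}\label{lem:repair}
Let $P$ be a two-constraint pattern with an incompatibility edge in each
constraint. If repairs in \cspneg{P} can be made in polynomial time, then
$P$ is tractable.
\end{lemma}

\begin{proof}
Given an instance of \cspneg{P}, make all its constraints trivial, choose
any solution, and restore the constraints one at a time. An occurrence of
$P$ uses only non-trivial constraints, so all the intermediate instances
lie in \cspneg{P}. (This is monotonicity in the sense of~\cite{CCCZ}.)

Let $S$ be the current solution, and let the next constraint be on $x,y$.
Before restoring it, try each pair $(p,q)\in A_x\times A_y$ that it
allows: repair $S$ to contain $p$, temporarily delete the other points of
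$x$, and repair again to contain $q$. Both repairs succeed exactly when
the current instance has a solution containing $p$ and $q$. Thus we find
a solution of the next instance if there is one.
\end{proof}

\section{Reduction}

A point of a pattern is \emph{dangling} if it lies on exactly one edge
and this is a compatibility edge.

\begin{definition}
A pattern $P$ is \emph{reducible} to $Q$ if a sequence of extensions,
mergings and deletions of dangling points turns $P$ into a copy of $Q$.
\end{definition}

\begin{lemma}[\cite{CE12}]\label{lem:reduction}
If $P$ is reducible to a tractable pattern $Q$, then $P$ is tractable.
\end{lemma}

\begin{proof}
If $Q$ occurs in an arc consistent instance, then so does $P$. It is
enough to check this for one step of the reduction. It is clear for
extension and merging, and a deleted dangling point can be mapped to a
support of the image of its neighbour. Hence establishing arc consistency
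takes \cspneg{P} into \cspneg{Q}.
\end{proof}

\begin{definition}
A pattern is \emph{collapsible} if one of its constraints has two or more
incompatibility edges, and yet mergings can turn it into a pattern with
at most one incompatibility edge in each constraint.
\end{definition}

\section{One-constraint patterns}

In this section we restrict the constraints that a tractable pattern can
have, and then bring a single constraint to a normal form. The first
construction below is that of~\cite[Lemma~3]{CE12}. The second combines
the standard hidden-variable encoding with the insertion of equalities
from~\cite[Lemma~8]{CE12}. An \emph{equality} is a constraint between two
copies of one domain in which each point is compatible only with its
copy.

\begin{lemma}\label{lem:hard}
The CSP is NP-complete on each of the following classes of instances.
\begin{enumerate}
\item Each constraint has at most one incompatibility edge.
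\item Within a constraint, no path of compatibility edges joins two
conflicting points; and of any two non-trivial constraints that share a
variable, at least one is an equality.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a 3SAT formula with three distinct variables in each clause. In both
constructions, each variable $v$ of the formula becomes a CSP variable
whose points are the two truth values, and each clause $C$ also becomes a
CSP variable. Constraints that are not mentioned are trivial.

For the first class, the points of $C$ are its literals, and each
conflicts with the truth value that falsifies it.

For the second, the points of $C$ are its seven satisfying assignments.
For each variable $v$ in $C$, add new copies $C'$ and $v'$, joined to $C$
and $v$ by equalities. A point of $C'$ is compatible with a point of $v'$
if they agree on $v$. In each non-trivial constraint the compatibility
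edges form disjoint stars, which gives the path condition. The
non-trivial constraints other than equalities are on disjoint pairs
$C',v'$.

In both cases the instance is solvable if and only if the formula is
satisfiable.
\end{proof}

Call a constraint of a pattern \emph{split} if it has no incompatibility
edge, or has exactly one and no path of compatibility edges within the
constraint joins its ends. Let $1I$ be the pattern formed by a single
incompatibility edge.

\begin{lemma}\label{lem:normal}
Suppose that the constraint on $x,y$ is split and that $y$ belongs to no
other constraint. By extension and merging, without changing the edges of
other constraints, we can arrange that $A_y=\{a,b\}$, that this
constraint has exactly one incompatibility edge $be$, and that every
point of $x$ is compatible with exactly one of $a$ and $b$. Consequently,
a split one-constraint pattern is reducible to $1I$.
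\end{lemma}

\begin{proof}
If there is no incompatibility edge, add one between two new points. Call
the incompatibility edge $be$, where $b\in A_y$. Let $K$ be the connected
component of $b$ in the graph of compatibility edges of the constraint.
Since $e\notin K$, we can merge all of $A_y\cap K$ into $b$. The other
points of $y$ have no conflicts, so we can merge them into one point $a$
(a new point, if there are none). As $K$ was a component, no point is
compatible with both $a$ and $b$. Finally, make $a$ compatible with each
point of $x$ that is not compatible with $b$.

If there is no other constraint, all points of $x$ except $e$ are now
dangling. Deleting them, and then $a$, leaves $1I$.
\end{proof}

\section{Two-constraint patterns}

The patterns $T_1,\ldots,T_5$ of~\cite{CE12} are listed below. Each has
three variables $x,y,z$. The points $e,f,g$ belong to $x$, the points
$a,b$ to $y$, and the point $c$ to $z$.
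\[
\begin{array}{l|l|l}
\text{pattern} & \text{incompatibility edges} & \text{compatibility edges}\\
\hline
T_1(b,c,e,f)   & be,\ ce & bf,\ cf\\
T_2(a,b,c,e,f) & be,\ ce & ae,\ af,\ cf\\
T_3(a,b,c,e,f) & be,\ cf & ae,\ af,\ ce\\
T_4(b,c,e,f,g) & be,\ cf & bf,\ bg,\ cg\\
T_5(b,c,e,f)   & be,\ cf & bf,\ ce
\end{array}
\]
We describe an occurrence by listing the images of the points in the
order shown. The pattern $2I$ consists of two copies of $1I$ on four
distinct variables.

\begin{theorem}\label{thm:main}
Let $P$ be a two-constraint pattern. If $P$ is reducible to one of
$T_1,\ldots,T_5,2I$, then $P$ is tractable. If $P$ is reducible to none
of them and is not collapsible, then $P$ is intractable.
\end{theorem}

So, assuming $\mathrm{P}\neq\mathrm{NP}$, a non-collapsible
two-constraint pattern is tractable if and only if it is reducible to one
of the six. Theorem~1 of~\cite{CE12} is stated without excluding
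collapsible patterns, but in that form it is false
(Proposition~\ref{prop:counter}). Theorem~\ref{thm:main} includes the
whole classification of irreducible patterns, which is the form of the
result in~\cite{CE15,CCCZ} (Remark~\ref{rem:irreducible}).

\begin{proof}
$\Rightarrow$: \ Suppose that $P$ is neither collapsible nor intractable.
We reduce it to one of the six patterns.

The pattern $P$ must occur in some instance of each class in
Lemma~\ref{lem:hard}. By the first occurrence, mergings can leave at most
one incompatibility edge in each constraint. Since $P$ is not
collapsible, $P$ itself has at most one in each. By the second
occurrence, we may assume after merging that $P$ is a sub-pattern of an
instance of the second class. Both its constraints are then split. If $P$
has four variables, Lemma~\ref{lem:normal} reduces it to $2I$. So let its
constraints be on $x,y$ and on $x,z$.

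Suppose first that one constraint, say that on $x,z$, has no
incompatibility edge. Merge all points of $z$, and apply
Lemma~\ref{lem:normal} to $x,y$. Merge the points compatible with $a$
into $e$, merge the points compatible with $b$ with each other, and
delete $a$. What remains is a sub-pattern of $T_2$, with $y$ and $z$
exchanged.

Otherwise both constraints of $P$ lie in non-trivial constraints of the
instance. One of them, say that on $x,z$, therefore lies in an equality,
so its compatibility edges are disjoint. Let $cf$ be its incompatibility
edge, where $c\in A_z$. Every other point of $z$ is dangling or isolated,
and we delete it or merge it with $c$. We may assume, by extension if
necessary, that $c$ is compatible with exactly one point $g$. Apply
Lemma~\ref{lem:normal} to $x,y$, and delete the points of $x$ other than
$e,f,g$, all of which are dangling. Here $f\neq g$, but $e$ may equal
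either. Apart from $be$, $ae$, $cf$ and $cg$, the only edges are those
making each of $f,g$ compatible with one of $a,b$. The possibilities are
as follows.
\begin{center}
\begin{tabular}{l|l|l}
compatibility edges & remaining steps & result\\
\hline
$bf,\ bg$ & delete $a$ & $T_4$\\
$bf,\ ag$ & merge $g$ with $e$ if distinct; delete $a$ & $T_5$\\
$af,\ bg$ & merge $f$ with $e$ if distinct; delete $a$ & $T_1$\\
$af,\ ag$, with $g\neq e$ & merge $f$ with $e$ if distinct & $T_2$\\
$af,\ ag$, with $g=e$ & none & $T_3$
\end{tabular}
\end{center}

$\Leftarrow$: \ By Lemma~\ref{lem:reduction} it suffices to treat the six
patterns. For $T_1$ and $T_4$ we give independent repair algorithms and
apply Lemma~\ref{lem:repair}. In both, $S$ is the given solution, $s_y$
is its point in the variable $y$, and $p_0\in A_{x_0}$ is the required
point. We reduce $T_2$, $T_3$ and $T_5$ to these two cases, after
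applying arc consistency and neighbourhood substitution exhaustively.

\paragraph{Proof of tractability of $T_1$:}
For points $p,q$ of one variable, let $D(p,q)$ be the set of variables
containing a point that is compatible with $p$ but not with $q$. The
absence of $T_1$ says precisely that
\begin{equation}\label{eq:one}
|D(p,q)|\leq 1 \qquad\text{for all such } p,q.
\end{equation}
In particular, any point $p\in A_x$ conflicts with at most one point of
$S$, because a conflict with $s_y$ puts $y$ in $D(s_x,p)$.

Form a digraph whose vertices are $p_0$ and the points compatible with
$p_0$. For vertices $p$ and $q\in A_y$ with $y\neq x_0$, there is an arc
$p\to q$ if $p$ conflicts with $s_y$ and is compatible with $q$. Call a
vertex \emph{final} if it conflicts with no point of
$S\setminus\{s_{x_0}\}$. In a path $p_0\to\cdots\to p_k$, we write $x_i$
for the variable of $p_i$. By~\eqref{eq:one},
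\begin{equation}\label{eq:path}
D(p_i,s_{x_i})=\{x_{i-1}\}\quad (i>0),\qquad\qquad
D(s_{x_i},p_i)=\{x_{i+1}\}\quad (i<k).
\end{equation}
The following three steps show that a breadth-first search from $p_0$ for
a final vertex performs the repair.

\medskip\noindent
\emph{1. If a solution $S'$ contains $p_0$, a final vertex is reachable.}
Take a maximal simple path $p_0\to\cdots\to p_k$ inside $S'$. Suppose
that $p_k$ conflicts with $s_y$, where $y\neq x_0$. Then there is an arc
from $p_k$ to the point of $S'$ in $y$. By maximality this point is some
$p_i$ with $0<i<k$. But then $x_k\in D(p_i,s_{x_i})$ and
$x_k\neq x_{i-1}$, contrary to~\eqref{eq:path}. So $p_k$ is final.

\medskip\noindent
\emph{2. A shortest path $p_0\to\cdots\to p_k$ to a final vertex repeats
no variable.}
Otherwise choose $i<j$ with $x_i=x_j$ and $j$ least. No arc enters a
point of $x_0$, so $i>0$, and $x_{i-1}\neq x_{j-1}$ by the choice of $j$.
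Both $p_{i-1}$ and $p_{j-1}$ conflict with $s_{x_i}$. Hence the first
equation in~\eqref{eq:path} shows that $p_i$ conflicts with $p_{j-1}$,
and $p_j$ with $p_{i-1}$. By~\eqref{eq:one},
\[
D(p_i,p_j)=\{x_{i-1}\},\qquad D(p_j,p_i)=\{x_{j-1}\}.
\]
Now $i+1\neq j$, since an arc changes the variable, and $i+1\neq j-1$,
since $p_i$ is compatible with $p_{i+1}$. So $i+1<j-1$, and $x_{i+1}$
differs from $x_{i-1}$ and $x_{j-1}$. Therefore $p_i$ and $p_j$ have the
same supports in $x_{i+1}$. In particular, $p_j$ conflicts with
$s_{x_{i+1}}$. It follows that $p_j$ is not final and, this being its
only conflict in $S$, that $x_{j+1}=x_{i+1}$. But then $p_i\to p_{j+1}$
is an arc, and it shortens the path.

\medskip\noindent
\emph{3. Such a path gives a solution containing $p_0$.}
Start from $S\setminus\{s_{x_0}\}$ and replace $s_{x_i}$ by $p_i$ for
$i=k,k-1,\ldots,1$. The points remain pairwise compatible. For $i=k$ this
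is because $p_k$ is final. For $i<k$, the second equation
in~\eqref{eq:path} allows a new conflict only in $x_{i+1}$, whose current
point $p_{i+1}$ is compatible with $p_i$. Finally add $p_0$. It is
compatible with all other vertices of the digraph, and any point of $S$
that conflicted with it has been removed.

\paragraph{Proof of tractability of $T_2$:}
The components of the constraint graph can be solved separately, so we
assume that it is connected. We show that $T_1$ or $T_4$ does not occur.

Let $Z(a,b,e,f)$ be the one-constraint pattern with $a,b\in A_y$ and
$e,f\in A_x$, incompatibility edge $be$ and compatibility edges
$ae,af,bf$. It is symmetric in $x$ and $y$. We use a variant of an
observation in~\cite{CE12}:
\begin{quote}
$(*)$ \ If $Z(a,b,e,f)$ occurs, then $e$ has no conflict outside the
variable of $b$.
\end{quote}
Indeed, suppose that $e$ conflicts with a point $c$ of a third variable,
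and let $c'$ be a support of $f$ in that variable. If $c'$ conflicts with
$e$ we have $T_2(a,b,c',e,f)$, and otherwise we have $T_2(c',c,b,e,f)$.

Suppose that $Z(a,b,e,f)$ occurs on $x,y$. Consider any conflict between
$g\in A_x$ and $c\in A_z$ with $z\neq y$, and let $c'$ be a support of
$g$ in $z$. By $(*)$, $e$ is compatible with $c$ and $c'$, so
$Z(c',c,g,e)$ occurs. By $(*)$ again, $g$ has no conflict outside $z$.
Thus every non-trivial constraint on $x$ contains $Z$, and no point of
$x$ has conflicts in two variables. By connectivity and the symmetry of
$Z$, the same holds at every variable. Hence $T_1$ does not occur.

Suppose instead that $Z$ does not occur. If $T_4(b,c,e,f,g)$ occurs, let
$a$ be a support of $e$ in the variable of $b$. Since $Z(a,b,e,f)$ is
excluded, $a$ conflicts with $f$, and we have $T_2(b,a,c,f,g)$. Hence
$T_4$ does not occur.

\paragraph{Proof of tractability of $T_3$:}
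Suppose that $T_4(b,c,e,f,g)$ occurs, with $b\in A_y$. By neighbourhood
substitution, some point $d$ is compatible with $e$ but not with $g$. If
$d\in A_y$ we have $T_3(b,d,c,g,f)$. Otherwise we have $T_3(a,b,d,e,g)$,
where $a$ is a support of $e$ in $y$. Hence $T_4$ does not occur.

\paragraph{Proof of tractability of $T_4$:}
Start with $F=\{p_0\}$. As long as some $p\in F$ conflicts with a point
$s_y$ such that $F$ has no point in $y$, add to $F$ any support $q$ of
$p$ in $y$, failing if there is none. Then complete $F$ with the points
of $S$ in the remaining variables. Return the result if it is a solution,
and fail otherwise.

Suppose that $p_0$ lies in a solution. We claim that $F$ is always
contained in a solution; the exchange of supports used here appears
in~\cite{CE12}. Let $S'$ be a solution containing $F$ before a step, and
let $q'$ be its point in $y$. Then $q'$ supports $p$, so the step does
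not fail. If the chosen support $q$ conflicted with some $c\in S'$, then
$c\neq p$ and we would have $T_4(p,c,s_y,q,q')$. So replacing $q'$ by $q$
in $S'$ gives a solution containing $F\cup\{q\}$, which proves the claim.
When the loop ends, the points of $F$ are compatible with each other and
with the remaining points of $S$, so a solution is returned.

\paragraph{Proof of tractability of $T_5$:}
Suppose that $T_1(b,c,e,f)$ occurs. By neighbourhood substitution, some
point $d$ is compatible with $e$ but not with $f$. At least one of $b,c$,
say $b$, is not in the variable of $d$, and we have $T_5(b,d,e,f)$. Hence
$T_1$ does not occur.

\paragraph{Proof of tractability of $2I$:}
We may assume that there is a non-trivial constraint, say on $x,y$. Every
other non-trivial constraint involves $x$ or $y$. For each compatible
pair of points of $x$ and $y$, the remaining variables can therefore be
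treated independently.
\end{proof}

\begin{remark}\label{rem:irreducible}
A pattern is \emph{irreducible} if no two of its points can be merged and
no point is dangling or isolated. Such a pattern is not collapsible. Its
occurrences are injective on points and so avoid dangling points. By
induction it is a sub-pattern of each pattern to which it is reducible.
Hence an irreducible two-constraint pattern is tractable if it is a
sub-pattern of one of $T_1,\ldots,T_5,2I$, and intractable otherwise.
\end{remark}

It remains to show that the hypothesis on collapsibility cannot simply be
dropped.

\begin{proposition}\label{prop:counter}
There is a tractable two-constraint pattern that is reducible to none of
$T_1,\ldots,T_5,2I$.
\end{proposition}

\begin{proof}
Let $L$ be a path on six points, lying alternately in two variables,
whose first and last edges are incompatibility edges and whose three
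middle edges are compatibility edges. Let $P$ consist of $L$ and $1I$ on
four distinct variables.

In an arc consistent instance, $L$ occurs in every non-trivial
constraint. To see this, let $p\in A_x$ conflict with $q\in A_y$, let
$p'$ be a support of $q$ in $x$, and let $q'$ be a support of $p$ in $y$.
Map the path to $p,q,p',q',p,q$ if $p'$ and $q'$ are compatible, and to
$p,q,p',q,p',q'$ if they are not. Thus establishing arc consistency takes
\cspneg{P} into \cspneg{2I}, and $P$ is tractable.

Call a path of compatibility edges within a constraint a \emph{bridge} if
its ends belong to different variables and each lies on an
incompatibility edge of that constraint. The pattern $P$ has a bridge.
Extension and merging preserve the existence of a bridge, and no point of
a bridge is dangling. So every pattern to which $P$ is reducible has a
bridge. None of the six has one, since each of their incompatibility
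edges has an end with no compatibility edge in the same constraint.
\end{proof}

\section{Conclusion}

Two elementary repair procedures, one by shortest paths and one greedy,
account for all five classes defined by $T_1,\ldots,T_5$. It would be
interesting to know which patterns on more constraints admit repairs in
polynomial time. We have not classified the collapsible two-constraint
patterns, and Proposition~\ref{prop:counter} shows that reducibility to
the six patterns is not the right criterion for them.

\begin{thebibliography}{9}

\bibitem{CCCZ}
C.~Carbonnel, D.~A. Cohen, M.~C. Cooper and S.~\v{Z}ivn\'y.
On singleton arc consistency for CSPs defined by monotone patterns.
\emph{Algorithmica} 81, 2019. arXiv:1704.06215.

\bibitem{CCCMS}
D.~A. Cohen, M.~C. Cooper, P.~Creed, D.~Marx and A.~Z. Salamon.
The tractability of CSP classes defined by forbidden patterns.
\emph{Journal of Artificial Intelligence Research} 45:47--78, 2012.

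\bibitem{CE12}
M.~C. Cooper and G.~Escamocher.
A dichotomy for 2-constraint forbidden CSP patterns.
arXiv:1201.3868, 2012. Our references are to this version; a conference
version is in \emph{Proc.\ AAAI 2012}, 464--470.

\bibitem{CE15}
M.~C. Cooper and G.~Escamocher.
Characterising the complexity of constraint satisfaction problems defined
by 2-constraint forbidden patterns.
\emph{Discrete Applied Mathematics} 184:89--113, 2015.

\bibitem{EIS}
S.~Even, A.~Itai and A.~Shamir.
On the complexity of timetable and multicommodity flow problems.
\emph{SIAM Journal on Computing} 5(4):691--703, 1976.

\bibitem{KKR}
A.~Kazda, V.~Kolmogorov and M.~Rol\'{\i}nek.
Even delta-matroids and the complexity of planar Boolean CSPs.
arXiv:1602.03124, 2016.

\bibitem{VS}
G.~Verfaillie and T.~Schiex.
Solution reuse in dynamic constraint satisfaction problems.
In \emph{Proc.\ AAAI 1994}.

\end{thebibliography}

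\end{document}
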